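# Bias to All Orders in Factor-Augmented Regression Models with Arbitrarily Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares in a regression augmented by $r$ principal components of $N$ predictors observed over $T$ periods, when the signal eigenvalues grow like $N^{\alpha_k}$ with $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Existing limit theory requires that $\alpha_r>1/2$, that $N^{1-\alpha_r}/\sqrt T\to0$, and that $\sqrt T/N^{\alpha_r}$ stay bounded. For linear idiosyncratic errors with four moments and both serial and cross-sectional dependence, we replace all three conditions by $N^{1-\alpha_r}/T\to0$. This condition cannot be weakened to $O(1)$, and for $N\asymp T$ it admits every $\alpha_r>0$. The bias, which may now dominate the standard error, is determined up to $o_p(T^{-1/2})$ by a pair of matrix equations. For the conventional rotation matrix we find a second threshold, $\alpha_1=2\alpha_r$, at which the limiting variance changes. When the error dependence is local, a split-panel estimator removes the entire bias with no increase in asymptotic variance.

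**Keywords.** Weak factors, Generated regressors, Higher-order bias, Matrix Dyson equation, Sample splitting.

## 1 Introduction

A standard way to forecast with many predictors is to compress them into a few factors. The underlying model is

$$y_{t+h}=\gamma^{*\prime}f_t^*+\beta'w_t+\epsilon_{t+h},\qquad x_{t,i}=b_i^{*\prime}f_t^*+e_{t,i},\qquad t\le T,\ i\le N. \tag{1}$$

The $r$ factors $f_t^*$ are latent and the $p$ regressors $w_t$ are observed. One estimates the factors by principal components (PC) and then computes the least squares (LS) estimator $\hat\delta=(\hat\gamma',\hat\beta')'$. The error in the first step biases the second.

For strong factors, Bai and Ng (2006) showed that the bias is negligible if $\sqrt T/N\to0$. Ludvigson and Ng (2011) and Gonçalves and Perron (2014, 2020) computed it when $\sqrt T/N$ has a finite limit. For weak factors, whose signal eigenvalues grow like $N^{\alpha_k}$, Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2023) gave conditions for a centered limit.

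Our starting point is Jiang, Uematsu and Yamagata (2025), hereafter JUY. They derived the bias relative to three targets, defined by rotation matrices $\hat H$, $\hat H_q$ and $H$. Their theorems assume

$$\alpha_r>\tfrac12,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \sqrt T/N^{\alpha_r}\to c_2<\infty. \tag{2}$$

For $\hat H$ and $H$ they also assume $\sqrt T N^{(\alpha_1-3\alpha_r)/2}\to c_1<\infty$. Part of the bias for $H$ is left unspecified, and a jackknife reduces it. Jiang and Yamagata (2026, Theorems 1 and 3) report a refinement of that work in which the bias for $H$ is explicit and can be removed under (2). They also prove bootstrap validity. All these results concern a bias that is at most of the order of the standard error. None allows $\alpha_r\le1/2$, and none allows $T/N^2\to\infty$ even for strong factors.

We obtain the limit law under the single rate condition

$$N^{1-\alpha_r}/T\to0, \tag{3}$$

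which is the usual condition for consistency of the PC estimator. If $T\asymp N^{\vartheta}$, then (2) requires $\alpha_r\ge\vartheta/2$ and $\alpha_r>1-\vartheta/2$. Condition (3) requires only $\alpha_r>1-\vartheta$.

No expansion of fixed order describes the bias throughout this region. Our main result, Theorem 1, gives a formula for $\hat H_q$ and $H$ that sums all orders. Its leading term contains the known bias, together with a serial-correlation term that is negligible under (2). Theorem 2 gives the same conclusion for $\hat H$ when $\alpha_1<2\alpha_r$, and identifies the additional random term at $\alpha_1=2\alpha_r$. Theorem 3 gives a feasible estimator with no asymptotic bias.

The wider range has a cost. Where JUY impose high-level moment bounds, we take the idiosyncratic errors to be linear in independent innovations and independent of the other variables. Apart from a bound on the spectral norm, Theorems 1 and 2 leave their covariance matrix unrestricted.

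Choi and Yuan (2024) and Fan, Yan and Zheng (2024) treat very weak factors, but their limit theorems concern factors and loadings. Several of our tools come from random matrix theory:

- Koltchinskii and Xia (2016) showed that linear forms of singular vectors concentrate around shrunken values under i.i.d. Gaussian noise.
- Hachem et al. (2013) and Liu, Wang and Wang (2026) studied resolvents and eigenvector bias under independent heteroskedastic noise.
- Our equations (5) are an instance of the matrix Dyson equation; see Ajanki, Erdős and Krüger (2019).
- The comparison of an expected resolvent with the solution of that equation follows Haagerup and Thorbjørnsen (2005). See also Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024).

The regression problem needs accuracy $o_p(T^{-1/2})$ with correlated errors, four moments, any ratio $N/T$, and eigenvalues of different orders. We prove the required estimate in full.

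Section 2 sets out the model. Section 3 derives the bias, Section 4 removes it, and Section 5 concludes. The proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. A prime denotes transposition without complex conjugation, and $\operatorname{sym}(A)=(A+A')/2$. Stochastic orders of matrices refer to $\|\cdot\|$. The letters $M$ and $c$ denote positive constants, and $\lesssim$ hides a constant factor. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2 Preliminaries

### 2.1 Factor-augmented regression

In matrix form, (1) reads $y=F^*\gamma^*+W\beta+\epsilon$ and $X=F^*B^{*\prime}+E$, where $X$ is $T\times N$. The numbers $r$ and $p$ are fixed and known.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ contain the nonzero eigenvalues of $T^{-1}F^*B^{*\prime}B^*F^{*\prime}$ in decreasing order. Let $\hat\Lambda$ contain the $r$ largest eigenvalues of $T^{-1}XX'$, with unit eigenvectors $\hat u_k$. The PC and LS estimators are

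$$\hat F=\sqrt T(\hat u_1,\dots,\hat u_r),\qquad \hat\delta=(\hat Z'\hat Z)^{-1}\hat Z'y,\qquad \hat Z=(\hat F,W).$$

### 2.2 Rotation matrices

The singular value decomposition of $F^*B^{*\prime}$ gives the population rotation $H$ of Jiang, Uematsu and Yamagata (2023). For this matrix, $F=F^*H$ and $B=B^*H^{-1\prime}$ satisfy $T^{-1}F'F=I_r$ and $B'B=\Lambda$. JUY denote these two matrices by $F^0$ and $B^0$.

Put $Z=(F,W)$, and write $f_t'$, $b_i'$, $z_t'$ and $x_t'$ for the rows of $F$, $B$, $Z$ and $X$. With $\gamma^0=H^{-1}\gamma^*$ and $\delta^0=(\gamma^{0\prime},\beta')'$, we have $y=Z\delta^0+\epsilon$.

The two data-dependent rotations are

$$\hat H=B^{*\prime}B^*(T^{-1}F^{*\prime}\hat F)\hat\Lambda^{-1},\qquad \hat H_q=(T^{-1}\hat F'F^*)^{-1}.$$

Their targets replace $\gamma^0$ by $\hat H^{-1}\gamma^*$ and $\hat H_q^{-1}\gamma^*$. Setting $\tilde Q=T^{-1}\hat F'F$ and $\tilde H=\Lambda\tilde Q'\hat\Lambda^{-1}$, we can write these targets as

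$$\delta_{\hat H}=\binom{\tilde H^{-1}\gamma^0}{\beta},\qquad \delta_{\hat H_q}=\binom{\tilde Q\gamma^0}{\beta}. \tag{4}$$

The signs of the columns of $\hat F$ are fixed by $\tilde Q_{kk}\ge0$.

### 2.3 Assumptions

Let $\mathcal F$ be the $\sigma$-field generated by $(F^*,B^*,W,\epsilon)$.

**Assumption 1** (Signal strength). There are constants $1\ge\alpha_1\ge\dots\ge\alpha_r>0$ and $d_k>0$ with $\lambda_k/N^{\alpha_k}\to_p d_k$. If $\alpha_k=\alpha_{k+1}$, then $d_k>d_{k+1}$.

**Assumption 2** (Regression). We have $\|\delta^0\|\le M$, $\mathbb E\epsilon_{t+h}^2\le M$, $T^{-1}Z'Z\to_p\Sigma_{ZZ}\succ0$, and $T^{-1/2}Z'\epsilon\to_d N(0,\Sigma_{Z\epsilon})$.

**Assumption 3** (Idiosyncratic errors).

(i) $E=\sum_a\xi_a\Psi_a$ is a finite or mean-square convergent sum, with nonrandom $T\times N$ matrices $\Psi_a$. The $\xi_a$ are mutually independent and independent of $\mathcal F$, with $\mathbb E\xi_a=0$, $\mathbb E\xi_a^2=1$ and $\mathbb E\xi_a^4\le M$.

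(ii) $\|\operatorname{Var}(\operatorname{vec}E)\|\le M$.

(iii) $\|E\|^2=O_p(N+T)$.

Assumption 3 permits heteroskedasticity and correlation in both dimensions, without stationarity or a Kronecker structure. Part (iii) is Assumption 2(iv) of JUY. Lagged values of $y_t$ may appear in $w_t$.

Define

$$\theta=N^{-\alpha_r}+\frac{N^{1-\alpha_r}}T,\qquad \zeta_T=\Sigma_{ZZ}^{-1}\frac{Z'\epsilon}{\sqrt T},\qquad \Sigma_\delta=\Sigma_{ZZ}^{-1}\Sigma_{Z\epsilon}\Sigma_{ZZ}^{-1}.$$

Condition (3) is equivalent to $\theta\to0$. The limit $N(0,\Sigma_\delta)$ of $\zeta_T$ is that of LS with observed factors.

## 3 Bias Analysis

### 3.1 Centering the PC estimator

The estimator $\hat\delta$ involves $\hat F$ only through its inner products with $y$ and the columns of $W$. We first locate the center of such inner products.

For $\ell\ge32M(1+N/T)$, consider the equations

$$P_1=\Big\{I_T-\frac{\mathbb E[EP_2E']}{T\ell}\Big\}^{-1},\qquad P_2=\Big\{I_N-\frac{\mathbb E[E'P_1E]}{T\ell}\Big\}^{-1}. \tag{5}$$

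Appendix A shows that they have a unique nonrandom solution $P_1(\ell),P_2(\ell)$ with both norms at most 2. The solution depends on the errors only through their covariances. Put

$$K(\ell)=T^{-1}\big\{FB'P_2(\ell)BF'+\mathbb E[EP_2(\ell)E']\big\},$$

and let $\dot K$ be its derivative. Let $\bar\lambda_k$ be the root of $\det\{\ell I_T-K(\ell)\}=0$ nearest to $\lambda_k$, and define $\bar u_k$ by

$$K(\bar\lambda_k)\bar u_k=\bar\lambda_k\bar u_k,\qquad \bar u_k'\{I_T-\dot K(\bar\lambda_k)\}\bar u_k=1. \tag{6}$$

Finally, set $\bar F=\sqrt T(\bar u_1,\dots,\bar u_r)$, $\bar\Lambda=\operatorname{diag}(\bar\lambda_k)$ and $\bar Q=T^{-1}\bar F'F$, with signs chosen so that $\bar Q_{kk}\ge0$.

**Proposition 1.** *Under Assumptions 1 and 3 and condition (3), these quantities are well defined w.p.a.1, and*

$$\bar\lambda_k/\lambda_k=1+O_p(\theta),\qquad T^{-1/2}\|\bar F-F\|=O_p(\theta).$$

*For every $\mathcal F$-measurable $\eta\in\mathbb R^T$ with $\|\eta\|=O_p(\sqrt T)$,*

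$$T^{-1/2}(\hat F-\bar F)'\eta=O_p(N^{-\alpha_r/2}).$$

### 3.2 Bias analysis with $\hat H_q$ and $H$

Define

$$\bar\Sigma=\begin{pmatrix}I_r&T^{-1}\bar F'W\\T^{-1}W'\bar F&T^{-1}W'W\end{pmatrix}$$

and

$$\mu_{\hat H_q}=\bar\Sigma^{-1}\frac1T\binom{(\bar F-F)'\epsilon}{W'(F-\bar F\bar Q)\gamma^0},\qquad \mu_H=\mu_{\hat H_q}+\binom{(\bar Q-I_r)\gamma^0}{0}. \tag{7}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $N^{1-\alpha_r}/T\to0$. Then $\mu_{\hat H_q}$ and $\mu_H$ are $O_p(\theta)$, and both*

$$\sqrt T(\hat\delta-\delta_{\hat H_q}-\mu_{\hat H_q})\qquad\text{and}\qquad\sqrt T(\hat\delta-\delta^0-\mu_H)$$

*equal $\zeta_T+o_p(1)$. In particular, both converge in distribution to $N(0,\Sigma_\delta)$.*

The theorem places no upper bound on $T$ and no restriction on $\alpha_1-\alpha_r$. The scaled bias $\sqrt T\mu_H$ may diverge, yet estimating the factors leaves the variance in the limit unchanged. The realization of $E$ does not enter (7), and neither do its third and fourth moments.

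The term $T^{-1}(\bar F-F)'\epsilon$ accounts for correlation between the forecast error and the factors at other dates. If $\|\mathbb E[\epsilon\epsilon'\mid F^*,B^*]\|\le M$, this term is $O_p(\theta/\sqrt T)$ and may be deleted.

**Example 1.** Suppose $\operatorname{Var}(\operatorname{vec}E)=I_{NT}$, and put $\varphi=N/T$. At $\ell=(\lambda+1)(\lambda+\varphi)/\lambda$, the solution of (5) is $P_1=(1+\varphi/\lambda)I_T$ and $P_2=(1+1/\lambda)I_N$. Hence (6) gives $\bar F=F\bar Q$, where $\bar Q$ is diagonal and

$$\bar Q_{kk}^2=\frac{\lambda_k^2-\varphi}{\lambda_k^2+\lambda_k}.$$

This is the familiar overlap formula for spiked matrices (Benaych-Georges and Nadakuditi, 2012). If $r=1$, $N=T$ and $W'F=0$, the bias of $\hat\gamma$ relative to $\gamma^0$ is

$$\big(\sqrt{1-1/\lambda_1}-1\big)\gamma^0+o_p(T^{-1/2}).$$

For fixed $\gamma^0\ne0$, its term of order $\lambda_1^{-j}$ matters whenever $\alpha_1\le1/(2j)$. Thus no fixed number of terms covers all $\alpha_1>0$.

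We next extract the leading term of (7). Let

$$\Omega=T^{-1}\mathbb E[EE'],\qquad \Gamma=T^{-1}B'\,\mathbb E[E'E]\,B,\qquad M_F=I_T-T^{-1}FF'.$$

Write $\omega_{jk}$ for the entries of $T^{-1}F'\Omega F$, and define the $r\times r$ matrix $\Xi$ by

$$\Xi_{kk}=-\frac{\Gamma_{kk}}{2\lambda_k^2},\qquad \Xi_{kj}=\frac{\Gamma_{jk}/\lambda_k+\omega_{jk}}{\lambda_k-\lambda_j}\quad(j\ne k).$$

**Corollary 1.** *Under the conditions of Theorem 1, up to errors $O_p(\theta^2)+o_p(T^{-1/2})$,*

$$\mu_{\hat H_q}=(Z'Z)^{-1}\binom{\Lambda^{-1}F'\Omega M_F\epsilon}{W'(F\Lambda^{-1}\Gamma-M_F\Omega F)\Lambda^{-1}\gamma^0},\qquad \mu_H-\mu_{\hat H_q}=\binom{\Xi\gamma^0}{0}.$$

The terms in $\Gamma$ are known. They give the bias in Theorem 2 of JUY and the rotation term discussed by Jiang and Yamagata (2026, Remark 4).

The terms in $\Omega$ are $O_p(N^{1-\alpha_r}/T)$, so (2) makes them negligible. They cancel when $\Omega$ is proportional to $I_T$. Otherwise they can bias $\hat\beta$ even when $W'F=0$, because $W'\Omega F$ need not vanish. For $N\asymp T$, the corollary is accurate enough to center $\hat\delta$ when $\alpha_r>1/4$.

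The rate condition of Theorem 1 is sharp in the following sense.

**Proposition 2.** *There is a model satisfying Assumptions 1–3, with $r=p=1$, $N^{1-\alpha_r}/T=1$ and $\Sigma_\delta=I_2$, in which $\sqrt T(\hat\beta-\beta)\to_d N(0,\,4-2\sqrt2)$.*

### 3.3 Bias analysis with $\hat H$

Put $\bar H=\Lambda\bar Q'\bar\Lambda^{-1}$ and

$$\mu_{\hat H}=\mu_H+\binom{(I_r-\bar H^{-1})\gamma^0}{0}.$$

**Theorem 2.** *Let the conditions of Theorem 1 hold, and let $\alpha_1\le2\alpha_r$. Then*

$$\sqrt T(\hat\delta-\delta_{\hat H}-\mu_{\hat H})=\zeta_T-\binom{T^{-1/2}B'E'F\Lambda^{-1}\gamma^0}{0}+o_p(1). \tag{8}$$

*The second term on the right is $O_p(N^{\alpha_1/2-\alpha_r})$. Hence the limit is $N(0,\Sigma_\delta)$ whenever $\alpha_1<2\alpha_r$.*

The inequality $\alpha_1<2\alpha_r$ is automatic under (2), but it cannot be dropped in general. Take i.i.d. standard normal $e_{t,i}$. Given $\mathcal F$, the upper block of the second term in (8) is then $N(0,\|\Lambda^{-1}\gamma^0\|^2\Lambda)$. If $\alpha_1=2\alpha_r$ and $\gamma^0$ is fixed, the limiting variance of the first coordinate increases by

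$$d_1\sum_{k:\,\alpha_k=\alpha_r}(\gamma_k^0/d_k)^2.$$

By Theorem 1, this extra variation comes from the random target $\delta_{\hat H}$ itself. It supports JUY's preference for $\delta^0$.

## 4 Bias Correction by Panel Splitting

We now estimate $\delta^0$ without asymptotic bias under (3). Factor proxies from one group of predictors serve as instruments for proxies from another group. Instruments in factor analysis go back at least to Madansky (1964), and Anatolyev and Mikusheva (2022) use split-sample instruments for weak factors in asset pricing. Here we must also recover the normalization that defines $\gamma^0$, with error $o_p(T^{-1/2})$.

Let $m=m_{NT}\ge0$ be an integer. Choose nonrandom sets of units $\mathcal N_1,\mathcal N_2,\mathcal N_3$ at mutual distance greater than $2m$. Choose nonrandom sets of dates $\mathcal T_0,\mathcal T_1,\mathcal T_2$ at mutual distance greater than $m$, with sizes satisfying

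$$T_1/T\to\tfrac12,\qquad T_2/T\to\tfrac12,\qquad \theta T/T_0\to0. \tag{9}$$

For instance, $T_0=\lfloor T/\log T\rfloor$ works if $\theta\log T\to0$. Write $\mathcal T=\mathcal T_1\cup\mathcal T_2$. The estimator is computed in five steps.

1. For $j=1,2,3$, take the $r$ leading right singular vectors of the block $\mathcal T_0\times\mathcal N_j$ of $X$. Pad them with zeros to form the $N\times r$ matrix $\hat V_j$, and put $g_{jt}=\hat V_j'x_t$.

2. Over $t\in\mathcal T$, regress $y_{t+h}$ on $(g_{1t},w_t)$ with instruments $(g_{2t},w_t)$. Call the coefficients $\check\delta=(\check\gamma',\check\beta')'$.

3. With $C_{jl}=|\mathcal T|^{-1}\sum_{t\in\mathcal T}g_{jt}g_{lt}'$, put $\check\Sigma_f=\operatorname{sym}(C_{12}C_{32}^{-1}C_{31})$.

4. For each $i\le N$, fix $j(i)\in\{2,3\}$ such that $i$ is at distance greater than $m$ from $\mathcal N_{j(i)}$. For $q=1,2$, put
$$\check b_{iq}=\Big(\sum_{t\in\mathcal T_q}g_{j(i)t}g_{1t}'\Big)^{-1}\sum_{t\in\mathcal T_q}g_{j(i)t}x_{t,i},\qquad \check\Sigma_b=\operatorname{sym}\Big(\sum_{i=1}^N\check b_{i1}\check b_{i2}'\Big).$$

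5. Find $\check A$ such that $\check A\check A'=\check\Sigma_f$ and $\check A'\check\Sigma_b\check A$ is diagonal with decreasing entries. Choose its column signs so that $\sum_{t\in\mathcal T}\check A^{-1}g_{1t}\hat f_t'$ has a positive diagonal, where $\hat f_t'$ is row $t$ of $\hat F$. Set $\hat\delta_{sp}=((\check A'\check\gamma)',\check\beta')'$.

**Assumption 4** (Splitting).

(i) $E=E^\circ+E^\dagger$, where $\|E^\dagger\|=O_p(1)$ and $E^\circ=\sum_a\xi_a\Psi_a^\circ$ satisfies Assumption 3(i)–(ii). Each $\Psi_a^\circ$ is supported on at most $m+1$ consecutive rows and $m+1$ consecutive columns.

(ii) W.p.a.1, $\sum_{i\in\mathcal N_j}b_ib_i'\succeq c\Lambda$ for $j=1,2,3$, and $\sum_{t\in\mathcal T_q}f_tf_t'\succeq cT_qI_r$ for $q=0,1,2$.

(iii) $\sum_{t\notin\mathcal T}\|z_t\|^2=o_p(T)$. Both $\sum_{t\notin\mathcal T}z_t\epsilon_{t+h}$ and $\sum_{t\notin\mathcal T}(f_tf_t'-I_r)$ are $o_p(\sqrt T)$.

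Part (i) requires a known ordering of the units in which dependence is local. It does not require a finite range of dependence. Suppose that $N\asymp T$ and

$$e_{t,i}=\sum_{s,j}\psi_{ti,sj}\xi_{sj},\qquad |\psi_{ti,sj}|\lesssim(1+|t-s|+|i-j|)^{-\varsigma},\qquad \varsigma>2.$$

Truncation at distance $m/2$, with $m=\lfloor N/\log N\rfloor$, then gives $\mathbb E\|E^\dagger\|_F^2\lesssim NTm^{2-2\varsigma}\to0$.

Part (ii) requires every factor to be present in each group, although the groups need not be alike. Part (iii) says that the $o(T)$ omitted dates are negligible.

**Theorem 3.** *Let Assumptions 1–4, (3) and (9) hold. Then $\hat\delta_{sp}$ is well defined w.p.a.1, and*

$$\sqrt T(\hat\delta_{sp}-\delta^0)=\zeta_T+o_p(1)\to_d N(0,\Sigma_\delta),\qquad \hat\delta-\hat\delta_{sp}=\mu_H+o_p(T^{-1/2}).$$

The whole bias in (7) is therefore estimable, without estimating the exponents $\alpha_k$ or the error covariances.

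Suppose that $\Sigma_{Z\epsilon}=\sigma_\epsilon^2\Sigma_{ZZ}$, with $\sigma_\epsilon^2=\operatorname{plim}T^{-1}\epsilon'\epsilon$. Then the ordinary LS variance estimator is consistent for $\Sigma_\delta$, because $T^{-1/2}\|\hat F-F\|\to_p0$. The usual confidence intervals need only be recentered at $\hat\delta_{sp}$.

## 5 Conclusion

For linear idiosyncratic errors, the condition that makes the PC estimator consistent also gives a normal limit for the factor-augmented LS estimator, once it is centered by (7). The variance is the same as with observed factors. For the conventional rotation the additional condition $\alpha_1<2\alpha_r$ is needed. When dependence is local, the bias relative to $\delta^0$ can be removed completely.

Our results are asymptotic, and we have not examined the finite-sample cost of the training block in Section 4. We also leave open the limit law for $\hat H$ when $\alpha_1>2\alpha_r$.

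# Appendix

Throughout, $\tau=T^{-1/2}$ and $S=\Lambda^{1/2}=\operatorname{diag}(s_k)$. The matrices $U=F/\sqrt T$ and $V=BS^{-1}$ have orthonormal columns $u_k$ and $v_k$.

## A Proofs of results in Section 3

We begin with a resolvent estimate. Let $\mathcal X=\sum_a\xi_aA_a$, where the $\xi_a$ are as in Assumption 3 and the $A_a$ are nonrandom real symmetric $n\times n$ matrices. Put $\mathcal S(C)=\sum_aA_aCA_a$ and $G(z)=(z-\mathcal X)^{-1}$.

**Lemma A.1.** *Suppose that $n\nu^2\le1/64$ and*

$$\sum_a|\operatorname{tr}(A_aC)|^2\le\nu^2\|C\|_F^2\quad\text{for all complex }C. \tag{A.1}$$

*(i) For $|z|\ge1/2$, the equation $\mathcal M=\{z-\mathcal S(\mathcal M)\}^{-1}$ has a unique solution with $\|\mathcal M(z)\|\le2/|z|$. It is symmetric, odd in $z$, real for real $z$, and analytic on $|z|>1/2$. Moreover, $\|\mathcal M-I/z\|\le4n\nu^2/|z|^3$.*

*(ii) For nonrandom unit vectors $\mathsf x,\mathsf y$, there is a random variable $Y\ge0$ with $\mathbb EY\lesssim\nu$ such that, on the event $\|\mathcal X\|\le1/2$,*

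$$\big|z^2\mathsf x'\{G(z)-\mathcal M(z)\}\mathsf y-\mathsf x'\mathcal X\mathsf y\big|\le Y/|z|\quad\text{for all }|z|\ge2.$$

*The implied constant depends only on $M$.*

*Proof of Lemma A.1.* Condition (A.1) implies

$$\Big\|\sum_ac_aA_a\Big\|_F^2\le\nu^2\sum_a|c_a|^2,\qquad \sum_a\|A_aC\|_F^2\le n\nu^2\|C\|_F^2,\qquad \|\mathcal S(C)\|\le n\nu^2\|C\|. \tag{A.2}$$

The first bound is the dual of (A.1), and it gives $\|A_a\|_F\le\nu$. The second follows by applying (A.1) to each entry of $A_aC$. The third follows from the second by Cauchy–Schwarz.

(i) By (A.2), the map $C\mapsto z^{-1}\{I+\mathcal S(C)C\}$ sends the ball $\|C\|\le2/|z|$ into itself, with Lipschitz constant at most $4n\nu^2/|z|^2\le1/4$. Its iterates from $I/z$ converge uniformly in $z$. This gives existence, uniqueness, analyticity, oddness, reality and the stated bound. The transpose of the solution solves the same equation, so the solution is symmetric.

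(ii) In Steps 1–4, let $|z|=1$ and $\kappa=1/|\operatorname{Im}z|<\infty$. Let $G_a$ be $G$ with $\xi_a$ set to zero. Then $\|G\|,\|G_a\|\le\kappa$.

*Step 1: Removing one innovation.* The identities $G-G_a=\xi_aG_aA_aG=\xi_aGA_aG_a$ give

$$\begin{aligned}G-G_a&=\xi_aG_aA_aG_a+\xi_a^2G_aA_aGA_aG_a,\\ GA_aG-G_aA_aG_a&=\Theta_aA_aG_a,\end{aligned} \tag{A.3}$$

where $\Theta_a=\xi_aG_aA_aG(2I+\xi_aA_aG)$. Note that $\|\Theta_a\|_F\le2\nu\kappa^3(|\xi_a|+\xi_a^2)$.

The matrix $G_a$ is independent of $\xi_a$, and $\mathbb P(|\xi_a|\le2)\ge3/4$. So every nonnegative function $\phi$ satisfies

$$\mathbb E\phi(G_a)\le\tfrac43\,\mathbb E\big[\phi(G_a)1\{|\xi_a|\le2\}\big]. \tag{A.4}$$

On the event $|\xi_a|\le2$, the identity $A_aG_a=(I-\xi_aA_aG_a)A_aG$ gives $\|A_aG_aC\|_F\le3\kappa\|A_aGC\|_F$. Hence, by (A.2) and (A.4), for nonrandom $C$,

$$\sum_a\mathbb E\|A_aG_aC\|_F^2\lesssim\kappa^4\|C\|_F^2. \tag{A.5}$$

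On the same event, (A.3) gives

$$|\operatorname{tr}(CG_aA_aG_a)|\le|\operatorname{tr}(A_aGCG)|+12\nu\kappa^3\|A_aG_aC\|_F.$$

Using (A.1), (A.4) and (A.5), we obtain

$$\sum_a\mathbb E|\operatorname{tr}(CG_aA_aG_a)|^2\lesssim\nu^2\kappa^{10}\|C\|_F^2. \tag{A.6}$$

*Step 2: Variance.* The Efron–Stein inequality states that $\operatorname{Var}(\phi)\le\sum_a\mathbb E|\phi-\phi_a|^2$. Here $\phi$ is any square-integrable function of the independent $\xi_a$, and each $\phi_a$ is any function that does not involve $\xi_a$.

Take $\phi=\operatorname{tr}(CG)$ and $\phi_a=\operatorname{tr}(CG_a)$. By (A.3),

$$|\phi-\phi_a|\le|\xi_a|\,|\operatorname{tr}(CG_aA_aG_a)|+\xi_a^2\nu\kappa^2\|A_aG_aC\|_F.$$

Independence, the fourth-moment bound, (A.5) and (A.6) yield

$$\operatorname{Var}\{\operatorname{tr}(CG)\}\lesssim\nu^2\kappa^{10}\|C\|_F^2. \tag{A.7}$$

*Step 3: An approximate equation for $\bar G=\mathbb EG$.* We have $z\bar G-I=\sum_aA_a\mathbb E[\xi_aG]$. By (A.3),

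$$\mathbb E[\xi_aG]=\mathbb E[GA_aG]+\mathbb E\big[(\xi_a^3G_aA_aG-\Theta_a)A_aG_a\big].$$

The matrix in round brackets has norm $\lesssim\nu\kappa^3(1+|\xi_a|^3)$. For any unit vectors $\mathsf x,\mathsf y$, independence, Cauchy–Schwarz, (A.2) and (A.5) therefore give

$$\big|\mathsf x'\{z\bar G-I-\mathbb E[\mathcal S(G)G]\}\mathsf y\big|\lesssim\nu\kappa^3\sum_a\|A_a\mathsf x\|\,\mathbb E\|A_aG_a\mathsf y\|\lesssim\nu\kappa^5.$$

Next, $\mathbb E[\mathcal S(G)G]=\mathcal S(\bar G)\bar G+\mathbb E[\mathcal S(G-\bar G)G]$. Let $\iota_j$ denote the coordinate vectors. The $j$th entry of $\mathsf x'\mathcal S(G-\bar G)$ is $\operatorname{tr}\{C_j(G-\bar G)\}$, where $C_j=\sum_aA_a\iota_j\mathsf x'A_a$. By (A.2),

$$\sum_j\|C_j\|_F^2=\sum_l\Big\|\sum_a(\mathsf x'A_a\iota_l)A_a\Big\|_F^2\le\nu^2\sum_a\|A_a\mathsf x\|^2\le1.$$

So (A.7) gives $\mathbb E\|\mathsf x'\mathcal S(G-\bar G)\|\lesssim\nu\kappa^5$. Since $\|G\|\le\kappa$, there is a constant $c_0$ such that

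$$\|z\bar G-I-\mathcal S(\bar G)\bar G\|\le c_0\nu\kappa^6. \tag{A.8}$$

*Step 4: Stability.* Consider the points of the upper unit semicircle at which $c_0\nu\kappa^6\le1$. If there are any, they form an arc containing $\mathrm i$.

On this arc (A.8) gives $\|\bar G\|\le2+\|\bar G\|^2/64$, which excludes $\|\bar G\|=3$. Since $\|\bar G(\mathrm i)\|\le1$ and $\bar G$ is continuous, $\|\bar G\|<3$ on the whole arc. Subtracting the equation for $\mathcal M$ then gives

$$\|\bar G-\mathcal M\|\le\tfrac5{64}\|\bar G-\mathcal M\|+c_0\nu\kappa^6.$$

Off the arc, $\|\bar G-\mathcal M\|\le3\kappa\le3c_0\nu\kappa^7$. The lower semicircle is treated in the same way. Together with (A.7), this proves

$$\mathbb E|\mathsf x'(G-\mathcal M)\mathsf y|\lesssim\nu\kappa^7\qquad(|z|=1,\ z\ne\pm1). \tag{A.9}$$

*Step 5: Continuation to $|z|\ge2$.* Put $\phi(z)=z^2\mathsf x'(G-\mathcal M)\mathsf y$ and $\psi(z)=(1-z^{-2})^7\phi(z)$. On the unit circle, $|1-z^{-2}|=2/\kappa$. Thus (A.9) shows that $Y_0=\int_0^{2\pi}|\psi(e^{\mathrm it})|\,dt$ satisfies $\mathbb EY_0\lesssim\nu$.

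On the event $\|\mathcal X\|\le1/2$, the function $\psi$ is analytic in $1/z$ on the disc of radius 2. Its value at $z=\infty$ is $\mathsf x'\mathcal X\mathsf y$. Cauchy's formula in the variable $1/z$ gives

$$|\psi(\infty)|\le Y_0,\qquad |\psi(z)-\psi(\infty)|\lesssim Y_0/|z|\quad(|z|\ge2).$$

Dividing by $(1-z^{-2})^7$ proves (ii), with $Y$ a constant multiple of $Y_0$. ∎

We now apply the lemma with $n=N+T$. For a $T\times N$ matrix $A$, define

$$\mathcal D(A)=\begin{pmatrix}0&A\\A'&0\end{pmatrix},\qquad \mathcal L=\mathcal D(USV'),\qquad \mathcal E=\mathcal D(E/\sqrt T).$$

By Assumption 3(ii), $\mathcal X=\mathcal E/\rho$ satisfies (A.1) with $\nu^2=2M/(T\rho^2)$. So the lemma applies whenever $\rho^2\ge128M(1+N/T)$.

From now on we undo this scaling. Thus $G=(z-\mathcal E)^{-1}$, $\mathcal S(C)=\mathbb E[\mathcal EC\mathcal E]$, and $\mathcal M=\{z-\mathcal S(\mathcal M)\}^{-1}$. The map $\mathcal S$ preserves block diagonal matrices, and so do the iterates in part (i). Hence

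$$\mathcal M(z)=z^{-1}\operatorname{diag}\{P_1(z^2),P_2(z^2)\}.$$

This proves the claim made after (5).

The nonzero eigenvalues of $\mathcal L$ are $\pm s_j$. By Assumption 1, there is $c_*\in(0,1/4]$ such that, w.p.a.1, each $s_k$ is at distance at least $2c_*s_k$ from all other eigenvalues. Let $\mathcal C_k$ be the circle $|z-s_k|=c_*s_k$, and put

$$\mathcal R=(z-\mathcal L)^{-1},\qquad \hat{\mathcal R}=(z-\mathcal L-\mathcal E)^{-1},\qquad \bar{\mathcal R}=\{z-\mathcal L-\mathcal S(\mathcal M)\}^{-1}.$$

Since $1+N/T=\theta N^{\alpha_r}$, we have, uniformly on and inside $\mathcal C_k$,

$$\|\mathcal E\|=O_p(\theta^{1/2}s_k),\qquad \|\mathcal S(\mathcal M)\|=O_p(\theta s_k). \tag{A.10}$$

Under (3), all three resolvents are therefore $O_p(1/s_k)$ on $\mathcal C_k$. Direct calculation gives

$$\mathcal R\binom{u_j}{0}=\frac1{z^2-\lambda_j}\binom{zu_j}{s_jv_j}, \tag{A.11}$$

and the norm of this vector on $\mathcal C_k$ is $O_p(1/\max\{s_j,s_k\})$.

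**Lemma A.2.** *Let Assumptions 1 and 3 and condition (3) hold, and let $\mathsf x,\mathsf y\in\mathbb R^n$ be $\mathcal F$-measurable. Uniformly on $\mathcal C_k$,*

$$\mathsf x'(\hat{\mathcal R}-\bar{\mathcal R})\mathsf y=\mathsf x'\mathcal R\mathcal E\mathcal R\mathsf y+o_p(\tau)\|\mathcal R\mathsf x\|\|\mathcal R\mathsf y\|.$$

*The first term on the right is $O_p(\tau)\|\mathcal R\mathsf x\|\|\mathcal R\mathsf y\|$.*

*Proof of Lemma A.2.* Let $\Pi$ be the orthogonal projection onto the span $\mathcal V$ of $\mathsf x$, $\mathsf y$ and the range of $\mathcal L$. This space has dimension at most $2r+2$. Assumption 3 gives $\|\Pi\mathcal E\Pi\|=O_p(\tau)$.

Take $\rho=\theta^{1/4}N^{\alpha_r/2}$. Then $n\nu^2\to0$, $\|\mathcal E\|/\rho\to_p0$ and $\rho/s_r\to_p0$. Apply Lemma A.1(ii), conditionally on $\mathcal F$, to pairs of vectors from an orthonormal basis of $\mathcal V$. This gives

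$$\sup_{|z|\ge s_r/2}\big\|\Pi\{z^2(G-\mathcal M)-\mathcal E\}\Pi\big\|=O_p(\nu\rho^2/s_r)=o_p(\tau). \tag{A.12}$$

Since $\hat{\mathcal R}^{-1}=G^{-1}-\mathcal L$ and $\bar{\mathcal R}^{-1}=\mathcal M^{-1}-\mathcal L$,

$$\hat{\mathcal R}-\bar{\mathcal R}=(I+\hat{\mathcal R}\mathcal L)(G-\mathcal M)(I+\mathcal L\bar{\mathcal R}). \tag{A.13}$$

Moreover,

$$(I+\mathcal L\hat{\mathcal R})\mathsf x=z\mathcal R\mathsf x+\mathcal L\hat{\mathcal R}\mathcal E\mathcal R\mathsf x,\qquad (I+\mathcal L\bar{\mathcal R})\mathsf y=z\mathcal R\mathsf y+\mathcal L\bar{\mathcal R}\mathcal S(\mathcal M)\mathcal R\mathsf y.$$

Every term here lies in the complex span of $\mathcal V$. The matrix $\mathcal L\hat{\mathcal R}=(z-\mathcal E)\hat{\mathcal R}-I$ is $O_p(1)$, however large $s_1/s_k$ is, and the same holds for $\mathcal L\bar{\mathcal R}$. By (A.10), the second terms are therefore $o_p(1)\|z\mathcal R\mathsf x\|$ and $o_p(1)\|z\mathcal R\mathsf y\|$. Substituting these expressions and (A.12) into (A.13) proves both claims. ∎

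*Proof of Proposition 1.* By (A.10), w.p.a.1 the function $\det\{z-\mathcal L-t\mathcal S(\mathcal M(z))\}$ has no zero on $\mathcal C_k$ for any $t\in[0,1]$. By the argument principle, at $t=1$ it has exactly one zero $z_k$ inside, counted with multiplicity. This zero is real by conjugation symmetry. It satisfies

$$|z_k-s_k|\le\|\mathcal S(\mathcal M(z_k))\|=O_p(\theta s_k).$$

The lower right block of $\mathcal M^{-1}-\mathcal L$ is the invertible matrix $zP_2^{-1}$. Its Schur complement is $z^{-1}\{z^2-K(z^2)\}$. Thus $\bar\lambda_k=z_k^2$ is a simple zero of $\det\{\ell-K(\ell)\}$, and the upper left block of $\bar{\mathcal R}$ is

$$\bar{\mathcal R}_{11}=z\{z^2-K(z^2)\}^{-1}.$$

The real symmetric matrix $\bar\lambda_k-K(\bar\lambda_k)$ has a one-dimensional kernel, spanned by some real vector $u$. Inverting blockwise with respect to $u$ and its orthogonal complement shows that the residue of $\{\ell-K(\ell)\}^{-1}$ at $\bar\lambda_k$ is

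$$\frac{uu'}{u'\{I-\dot K(\bar\lambda_k)\}u}.$$

This residue equals $(\pi\mathrm i)^{-1}\oint_{\mathcal C_k}\bar{\mathcal R}_{11}\,dz$. Since $\|\bar{\mathcal R}-\mathcal R\|=O_p(\theta/s_k)$, it also equals $u_ku_k'+O_p(\theta)$. Hence the denominator is positive w.p.a.1, (6) can be solved, and $\|\bar u_k-u_k\|=O_p(\theta)$.

By Weyl's inequality, the only eigenvalue of $\mathcal L+\mathcal E$ inside $\mathcal C_k$ is $\hat\lambda_k^{1/2}$, w.p.a.1. The upper block of its unit eigenvector is $\hat u_k/\sqrt2$. So, for $l=0,1$,

$$\hat\lambda_k^{-l}\hat u_k\hat u_k'-\bar\lambda_k^{-l}\bar u_k\bar u_k'=\frac1{\pi\mathrm i}\oint_{\mathcal C_k}z^{-2l}(\hat{\mathcal R}-\bar{\mathcal R})_{11}\,dz. \tag{A.14}$$

Take $l=0$, and use Lemma A.2 with $\mathsf x=(\eta',0)'$ and $\mathsf y=(u_k',0)'$. This gives

$$(\eta'\hat u_k)\tilde Q_{kk}-(\eta'\bar u_k)\bar Q_{kk}=O_p(\tau\|\eta\|/s_k).$$

The choice $\eta=u_k$ yields $\tilde Q_{kk}-\bar Q_{kk}=O_p(\tau/s_k)$, because $\tilde Q_{kk}\ge0$ and $\bar Q_{kk}\to_p1$. For general $\eta$ it follows that $\eta'(\hat u_k-\bar u_k)=O_p(\tau\|\eta\|/s_k)$, as required. ∎

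*Proof of Theorem 1.* Since $\hat F'(F-\hat F\tilde Q)=0$, we have the exact identity

$$\hat\delta-\delta_{\hat H_q}=\Big(\frac{\hat Z'\hat Z}T\Big)^{-1}\frac1T\left\{Z'\epsilon+\binom{(\hat F-F)'\epsilon}{W'(F-\hat F\tilde Q)\gamma^0}\right\}.$$

Apply Proposition 1 to $\epsilon$ and to the columns of $F$ and $W$. It gives $T^{-1}(\hat F-\bar F)'(F,W,\epsilon)=o_p(\tau)$. In particular,

$$\tilde Q=\bar Q+o_p(\tau),\qquad T^{-1}\hat Z'\hat Z=\bar\Sigma+o_p(\tau).$$

Also, $\bar\Sigma=T^{-1}Z'Z+O_p(\theta)\to_p\Sigma_{ZZ}$. Hence $\hat\delta-\delta_{\hat H_q}=\tau\zeta_T+\mu_{\hat H_q}+o_p(\tau)$.

Adding $\delta_{\hat H_q}-\delta^0$ and using (4) gives the statement for $H$. The order of both biases follows from $T^{-1/2}\|\bar F-F\|=O_p(\theta)$. ∎

*Proof of Corollary 1.* Lemma A.1(i) and (A.10) give, on $\mathcal C_k$,

$$\bar{\mathcal R}=\mathcal R+z^{-1}\mathcal R\,\mathcal S(I)\,\mathcal R+O_p(\theta^2/s_k),\qquad \mathcal S(I)=\operatorname{diag}\{\Omega,\ T^{-1}\mathbb E[E'E]\}.$$

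Integrate, use (A.11), and substitute $\ell=z^2$. Then

$$\bar Q_{kj}\bar Q_{kk}=1\{j=k\}+\operatorname*{Res}_{\ell=\lambda_k}\frac{\omega_{jk}+\Gamma_{jk}/\ell}{(\ell-\lambda_j)(\ell-\lambda_k)}+O_p(\theta^2).$$

The residue is $\Xi_{kj}$ for $j\ne k$ and $2\Xi_{kk}$ for $j=k$. Since $\bar Q=I_r+O_p(\theta)$, we obtain $\bar Q=I_r+\Xi+O_p(\theta^2)$.

If $F'\eta=0$, then $\mathcal R(\eta',0)'=z^{-1}(\eta',0)'$. The same integration therefore gives

$$M_F\bar u_k=M_F\Omega u_k/\lambda_k+O_p(\theta^2).$$

Now insert $\bar F=F\bar Q'+M_F\bar F$ into (7). The result follows from

$$\Xi+\Xi'=-\Lambda^{-1}\Gamma\Lambda^{-1},\qquad T^{-1}F'\epsilon=O_p(\tau),\qquad \bar\Sigma=T^{-1}Z'Z+O_p(\theta).\qquad∎$$

*Proof of Proposition 2.* Let $T$ be even and $N=T^2$. Put $b_i=T^{-1/2}$, $f_t=1$, $w_t=(-1)^t$ and $\gamma^0=0$. Then $\lambda_1=T=N^{1/2}$. Let $\epsilon_{t+h}\sim N(0,1)$ and $e_{t,i}\sim N(0,1+w_t/2)$, all independent. Assumptions 1–3 hold, with $\Sigma_\delta=I_2$.

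We have $\|EBF'\|/N=O_p(\tau)$. Since $T/N\to0$, the Gaussian sample covariance matrix $EE'/N$ is consistent in spectral norm. Hence

$$N^{-1}XX'=I_T+u_1u_1'+\tfrac12\operatorname{diag}(w_t)+o_p(1).$$

On the plane with orthonormal basis $(F,W)/\sqrt T$, the matrix $u_1u_1'+\frac12\operatorname{diag}(w_t)$ acts as

$$\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix}.$$

On the orthogonal complement its eigenvalues are $\pm1/2$. Its largest eigenvalue is therefore $(1+\sqrt2)/2$, which is separated from the rest and has eigenvector $(\cos\frac\pi8,\sin\frac\pi8)'$. So $T^{-1}\hat F'W\to_p\sin\frac\pi8$.

Given $X$, the variable $\sqrt T(\hat\beta-\beta)$ is centered normal with variance

$$\{1-(T^{-1}\hat F'W)^2\}^{-1}\to_p1/\cos^2\tfrac\pi8=4-2\sqrt2.\qquad∎$$

*Proof of Theorem 2.* We first show that $\bar H\to_pI_r$. Evaluate $P_2$ at $\bar\lambda_k$, and put $\Omega_k=T^{-1}\mathbb E[EP_2(\ell)E']$ at $\ell=\bar\lambda_k$. Assumption 3(ii) and (5) give

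$$\|\Omega_k\|\le2MN/T,\qquad \|P_2-I_N\|\le4M/\bar\lambda_k.$$

Equation (6) reads

$$\bar\lambda_k\bar u_k=USV'P_2VSU'\bar u_k+\Omega_k\bar u_k.$$

Multiplying by $\bar u_k'$ shows that $\|SU'\bar u_k\|=O_p(s_k)$. Multiplying by $U'/\bar\lambda_k$ then shows that the $k$th column of $\bar H$ is

$$\Lambda U'\bar u_k/\bar\lambda_k=U'\bar u_k+O_p(\theta)+O_p(s_1/s_k^3).$$

Since $\alpha_1\le2\alpha_r$, it follows that $\bar H\to_pI_r$.

Next take $l=1$ in (A.14), and multiply by $\lambda_ju_j'$ on the left and by $u_k$ on the right. The left side becomes $\tilde H_{jk}\tilde Q_{kk}-\bar H_{jk}\bar Q_{kk}$. We evaluate the right side by Lemma A.2 and (A.11), noting that $U'EV=O_p(1)$.

If $\alpha_j\le\alpha_k$, the right side is $O_p(\tau/s_k)=o_p(\tau)$. If $\alpha_j>\alpha_k$, it is

$$\tau\,\frac{\lambda_j}{\lambda_k}\,\frac{s_ku_j'Ev_k+s_ju_k'Ev_j}{\lambda_k-\lambda_j}+o_p(\tau s_j/\lambda_k).$$

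Because $s_j/\lambda_k=O_p(1)$, in both cases it equals $-\tau s_ju_k'Ev_j/\lambda_k+o_p(\tau)$. We also have $\tilde Q_{kk}-\bar Q_{kk}=o_p(\tau)$ and $\tilde Q_{kk}\to_p1$. Thus

$$\sqrt T(\tilde H-\bar H)=-T^{-1/2}B'E'F\Lambda^{-1}+o_p(1),$$

and the leading term is $O_p(s_1/\lambda_r)$.

Finally, $\hat\delta-\delta_{\hat H}-\mu_{\hat H}$ is obtained from $\hat\delta-\delta^0-\mu_H$ by adding $\bar H^{-1}(\tilde H-\bar H)\tilde H^{-1}\gamma^0$ to its first $r$ coordinates. Theorem 1 now gives (8). ∎

## B Proofs of results in Section 4

We use the following consequence of Wedin (1972). Suppose that the $r$th and $(r+1)$th singular values of $A$ differ by $g>0$, and that $\|\Delta\|\le g/4$. Then the projections onto the $r$ leading right singular vectors of $A$ and of $A+\Delta$ differ in norm by at most an absolute constant times $\|\Delta\|/g$.

We also use a second-moment bound. If a submatrix $E_*$ of $E^\circ$ is independent of a pair of matrices $(A,C)$, then Assumption 4(i) gives

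$$\|A'E_*C\|_F=O_p(\|A\|_F\|C\|_F). \tag{B.1}$$

*Proof of Theorem 3.*

*Step 1: The proxies.* Let $V_j$ be $V$ with the rows outside $\mathcal N_j$ set to zero. By Assumption 4(ii), $V_j'V_j\succeq cI_r$ w.p.a.1. The signal in the block $\mathcal T_0\times\mathcal N_j$ then has rank $r$, and its $r$th singular value is at least $c\sqrt{T_0\lambda_r}$. By (9), both $\|E\|$ and $\|E^\circ\|$ are $o_p(\sqrt{T_0\lambda_r})$.

Put $\Pi_j=\hat V_j\hat V_j'$, and let $\Pi_j^\circ$ be the same projection computed from $FB'+E^\circ$. By Wedin's bound, both are within $o_p(1)$ of the projection onto the span of $V_j$. They differ from each other by $O_p((T_0\lambda_r)^{-1/2})$. Define

$$J_j=\Pi_jV(V'\Pi_jV)^{-1}=\hat V_j(V'\hat V_j)^{-1},$$

and define $J_j^\circ$ likewise, setting it to zero if the inverse does not exist. Both matrices are $O_p(1)$, and their difference is $O_p((T_0\lambda_r)^{-1/2})$. Hence

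$$\|EJ_j-E^\circ J_j^\circ\|=O_p(1). \tag{B.2}$$

Suppose we replace each $g_{jt}$ by $L_jg_{jt}$, with $L_j$ invertible. Then $\check\gamma$ becomes $L_1^{-1\prime}\check\gamma$ and $\check A$ becomes $L_1\check A$, so $\hat\delta_{sp}$ is unchanged. We may therefore take the $g_{jt}'$ to be the rows of

$$\Phi_j=XJ_jS^{-1}=F+EJ_jS^{-1}.$$

Put also $\Phi_j^\circ=F+E^\circ J_j^\circ S^{-1}$.

*Step 2: The regression and the factor moments.* A subscript $q\in\{1,2\}$ restricts a matrix with $T$ rows to the rows in $\mathcal T_q$.

The matrices $J_j^\circ$ depend only on $\mathcal F$ and the rows $\mathcal T_0$ of $E^\circ$, and $J_j^\circ$ vanishes outside the rows $\mathcal N_j$. The block $\mathcal T_q\times\mathcal N_j$ of $E^\circ$ shares no innovation with the rows $\mathcal T_0$, or with the columns $\mathcal N_l$ for $l\ne j$. Three applications of (B.1) show that

$$E_q^\circ J_j^\circ,\qquad (Z_q,\epsilon_q)'E_q^\circ J_j^\circ,\qquad (E_q^\circ J_l^\circ)'E_q^\circ J_j^\circ\quad(l\ne j) \tag{B.3}$$

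are all $O_p(\sqrt T)$. By (B.2), these bounds remain true without the superscripts. Since $\|S^{-1}\|\to_p0$, we obtain, for $l\ne j$,

$$\Phi_{lq}'\Phi_{jq}=F_q'F_q+o_p(\sqrt T),\qquad \Phi_{jq}'(Z_q,\epsilon_q)=F_q'(Z_q,\epsilon_q)+o_p(\sqrt T).$$

Thus $\check\delta$ differs by $o_p(\tau)$ from the LS regression of $y$ on $Z$ over $\mathcal T$. Assumption 4(iii) and $F'F=TI_r$ now give

$$\sqrt T(\check\delta-\delta^0)=\zeta_T+o_p(1),\qquad \check\Sigma_f=I_r+o_p(\tau). \tag{B.4}$$

*Step 3: The loading moments.* Let $D_j$ be the diagonal matrix selecting $\{i:j(i)=j\}$, so that $D_2+D_3=I_N$. Let $\check B_q$ have rows $\check b_{iq}'$. Since $X=\Phi_1B'+E(I_N-J_1V')$,

$$\check B_q'-B'=\sum_{j=2}^3(\Phi_{jq}'\Phi_{1q})^{-1}\Phi_{jq}'E_q(I_N-J_1V')D_j.$$

The inverses are $O_p(1/T)$, and $\Phi_{jq}'E_qJ_1=O_p(\sqrt T)$ by Step 2. By (B.2) and (3),

$$\|\Phi_{jq}'E_q-\Phi_{jq}^{\circ\prime}E_q^\circ\|=O_p\big(\sqrt T+\sqrt{N+T}/s_r\big)=O_p(\sqrt T).$$

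Consequently, with $r\times r$ matrices $L_{jq}=O_p(1)$,

$$\check B_q'-B'=\sum_{j=2}^3L_{jq}\Upsilon_{jq}+O_p(\tau),\qquad \Upsilon_{jq}=T^{-1}\Phi_{jq}^{\circ\prime}E_q^\circ D_j.$$

The matrix $E_q^\circ D_j$ shares no innovation with the columns $\mathcal N_j$ of $E^\circ$, or with its rows in the other two sets of dates. So (B.1) gives

$$\Upsilon_{jq}V=O_p(\tau),\qquad \|\Upsilon_{jq}\|_F=O_p(\sqrt{N/T}),\qquad \Upsilon_{j1}\Upsilon_{l2}'=O_p(\tau\sqrt{N/T}).$$

Using $B=VS$, we conclude that

$$\check B_1'\check B_2=\Lambda+S\,O_p(\tau)+O_p(\tau)\,S+O_p\big(\tau\sqrt{1+N/T}\big).$$

Since $\sqrt{1+N/T}/\lambda_r\to_p0$, this implies

$$\check\Sigma_b=S\{I_r+o_p(\tau)\}S. \tag{B.5}$$

*Step 4: The normalization.* We use a relative perturbation argument, in the manner of Eisenstat and Ipsen (1995). By (B.4) and (B.5), w.p.a.1 there are symmetric matrices $\Delta_1,\Delta_2=o_p(\tau)$ such that

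$$\check\Sigma_f=(I+\Delta_1)^2,\qquad \check\Sigma_b=S(I+\Delta_2)^2S.$$

Then $\check A=(I+\Delta_1)O$, where the columns of $O$ are the left singular vectors of $(I+\Delta_1)S(I+\Delta_2)$.

Let $(\check s,\mathsf u,\mathsf v)$ be the $k$th singular triple of this matrix. The minimax principle gives $\check s/s_k\to_p1$. The defining equations are

$$S(I+\Delta_2)\mathsf v=\check s(I+\Delta_1)^{-1}\mathsf u,\qquad S(I+\Delta_1)\mathsf u=\check s(I+\Delta_2)^{-1}\mathsf v.$$

Their $j$th rows show that both $s_j\mathsf v_j-\check s\mathsf u_j$ and $s_j\mathsf u_j-\check s\mathsf v_j$ are $(s_j+\check s)\,o_p(\tau)$. Eliminating $\mathsf v_j$ gives

$$(s_j^2-\check s^2)\mathsf u_j=(s_j+\check s)^2o_p(\tau).$$

By Assumption 1, $\mathsf u_j=o_p(\tau)$ for $j\ne k$. So $\check A$ is within $o_p(\tau)$ of a diagonal matrix of signs.

Proposition 1 gives $\tilde Q\to_pI_r$, and hence $T^{-1/2}\|\hat F-F\|\to_p0$. Therefore $T^{-1}\sum_{t\in\mathcal T}g_{1t}\hat f_t'\to_pI_r$, and the sign rule selects $\check A=I_r+o_p(\tau)$. The first assertion now follows from (B.4). The second follows by comparison with Theorem 1. ∎
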